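# Traps That Depth Cannot Remove: Local Minima of Linear Diagonal Circulant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep products of diagonal and circulant matrices approximate every matrix. We ask whether enough depth also makes all their local minima global, as they are for dense layers. We study linear networks of width $n$, without biases, under the square loss.

For $n\ge12$ divisible by $4$ and every depth $L\ge3$, we construct a local minimum of loss $n-4$ for the identity target, whose optimal loss is $0$. Gradient descent with a small step converges to this loss value with positive probability from the initialization of Araujo et al. With complex weights such failures are rare: for $n\ge3$ and every $L\ge n+1$, the targets with a spurious local minimum form a set of real codimension between $2$ and $6$. For real cosine (ACDC) layers they are not confined to a null set: for $n\ge4$ and every $L\ge n+1$, an open set of targets has spurious local minima.

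## 1 Introduction

A diagonal circulant neural network (DCNN) replaces each dense weight matrix by the product of a diagonal and a circulant matrix. The theory behind these compact models is mostly about what they can represent. Huhtanen and Perämäki [6] showed that $2n-1$ alternating factors approximate any complex $n\times n$ matrix. Araujo et al. [1] lowered this to $4k+1$ for matrices of rank at most $k$, when $k$ divides $n$. They also gave an initialization that keeps the variance of the signal constant across layers, and reported that DCNNs train more easily than the ACDC networks of [13].

These results do not say whether descent can find a factorization. For square dense layers there is no such gap, since every local minimum of a deep linear network is global [8, 10]. One may hope that a DCNN behaves in the same way once it has far more parameters than a dense layer. This raises two questions:

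- **Q1** *Is there a depth beyond which every local minimum of a linear DCNN is global?*
- **Q2** *If not, how large is the set of targets for which this fails?*

To answer **Q1**, we build an explicit spurious minimum at every depth $L\ge3$, for widths $n\ge12$ divisible by $4$. It exists for the identity target, over the reals and over the complex numbers, and it lies in the support of the initialization of [1]. Hence the expressivity and initialization results of [1] cannot be strengthened into an almost sure training guarantee, whatever the depth.

To answer **Q2**, we show that with complex weights and $L\ge n$, almost every target is free of spurious minima. Further depth never pushes the real codimension of the exceptional set above $6$. In contrast, real ACDC networks have spurious minima for an open set of targets, however deep they are. We do not know whether real DCNNs have such an open set at large depth.

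**Outline of the paper:** Section 2 discusses related work and Section 3 introduces the models. Section 4 analyzes the local minima of DCNNs. Section 5 turns to gradient descent, Section 6 treats ACDC networks, and Section 7 concludes. Proofs omitted from the main text are in the supplemental material.

## 2 Related Work

Research on structured factorizations continues to focus on the number of factors [5, 7]. We know of no earlier result on the local minima of diagonal circulant products.

**Comparison with other linear networks.** Dense linear networks are analyzed in [8, 10, 17]. Spurious minima are known for linear convolutional networks [9] and for two-factor sparse factorizations with fixed supports [11]. Our examples concern a universal architecture, and they persist when the number of parameters exceeds $n^2$ by an arbitrary factor.

**Comparison with general results on parametrizations.** Levin et al. [12] show that a parametrization preserves local minimality for all continuous costs exactly when it is open. Our Theorem 2 does not assume openness. It is a counterpart, for local minima in parameter space, of a result of Qi et al. [16]: the best approximation of a generic point by an irreducible complex variety avoids any given proper subvariety.

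**Other related ideas.** Traps in controllable systems have been studied in quantum control [15]. The minima of Theorem 5 are discrete analogues of the rigid curves of Bryant and Hsu [4]. We use no result from these two works.

## 3 A primer on linear structured networks

**Definition 1 (Linear networks).** A network of width $n$ and depth $L$ computes the matrix
$$\mu(\theta)=D_LC_L\cdots D_1C_1 ,$$
where the $D_l$ are diagonal and $\theta$ lists the free entries of all factors.

- In a *complex DCNN*, the $C_l$ are circulant and all entries are complex.
- In a *real DCNN*, the $C_l$ are circulant and all entries are real.
- In an *ACDC network*, all entries are real and $C_l=F^T\Lambda_lF$, where $\Lambda_l$ is diagonal and $F$ is the orthonormal type-II cosine transform.

Given a target $A$ over the same field, the loss is
$$f_A(\theta)=\|\mu(\theta)-A\|_F^2 .$$
This is the expected error of the regression $x\mapsto Ax$ on inputs with identity covariance.

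**Definition 2 (Trap).** A *trap* for $A$ is a local minimum $\theta$ of $f_A$ with $f_A(\theta)>0$.

Local minima are never strict here, because a scalar can be moved from one factor to another. A trap is a spurious minimum whenever $\inf f_A=0$. For complex DCNNs, this holds for every $A$ when $L\ge n$, by [6]. The following elementary lemma covers the real models as well.

**Lemma 1.** *In all three models, the image of $\mu$ is dense when $L\ge n+1$.*

## 4 Analysis of the local minima of DCNNs

We first answer Q1. For $n$ divisible by $4$, let $\Pi$ be the orthogonal projection onto the four-dimensional space of $4$-periodic vectors.

**Theorem 1 (Traps at every depth).** *Let $n\ge12$ be divisible by $4$ and let $L\ge3$. There is a real parameter $\theta^\star$ with $\mu(\theta^\star)=\Pi$, whose diagonal matrices have entries $\pm1$, with the following property. For every matrix $A$ of operator norm $1$ that fixes all $4$-periodic vectors, $\theta^\star$ is a local minimum of $f_A$, and*
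$$f_A(\theta^\star)=\|A\|_F^2-4 .$$
*This holds for real and for complex DCNNs.*

The identity is represented exactly at every depth, yet it has a local minimum of loss $n-4$. The zero matrix has loss $n$. Low rank does not help either: adding the projection onto the frequencies $\pm1$ to $\Pi$ gives a real circulant target of rank $6$ for which $\theta^\star$ is spurious.

In the construction, the first and last circulants discard all but four frequencies. Restoring a frequency at one end only adds error. Restoring it at both ends gains less than it costs. This comparison survives every small change of the inner layers, so their number is irrelevant.

We now turn to Q2. Let $\mathcal B_L$ be the set of targets for which the complex DCNN of depth $L$ has a trap.

**Theorem 2 (Generic complex targets).** *If $L\ge n$, then $\mathcal B_L$ is a semialgebraic set of real codimension at least $2$ in $\mathbb C^{n\times n}$. In particular, for almost every target, every local minimum has zero loss.*

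The proof uses only that $\mu$ is a complex polynomial map with dense image. So the conclusion holds at any smaller depth at which the network is still universal.

One might expect $\mathcal B_L$ to become thinner as $L$ grows. The next result limits how much can be gained.

**Proposition 3.** *If $n\ge3$ and $L\ge n+1$, then $\mathcal B_L$ has real codimension at most $6$.*

## 5 How gradient descent gets trapped

The initialization of [1] draws the entries of each $D_l$ uniformly from $\{-1,1\}$ and the coefficients of each $C_l$ from $\mathcal N(0,2/n)$, all independently.

**Proposition 4.** *Consider a real DCNN with $n$, $L$ and a real target $A$ as in Theorem 1. There are $\eta_0,p_0>0$ such that, for every step size $\eta\in(0,\eta_0]$, gradient descent from this initialization converges to a point of loss $\|A\|_F^2-4$ with probability at least $p_0$.*

*Proof (Proposition 4).* The diagonal matrices equal those of $\theta^\star$ with probability $2^{-nL}$, and the circulant coefficients have a positive density. Thus every neighborhood of $\theta^\star$ has positive probability. Apply Lemma 2. ∎

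The constants depend on $n$, $L$ and $A$, and $p_0$ may be extremely small. The lemma is a standard consequence of the Łojasiewicz inequality [2]; we include the argument.

**Lemma 2.** *Let $\theta^\star$ be a local minimum of a real analytic function $f$. There are a neighborhood $U$ of $\theta^\star$ and $\eta_0>0$ such that gradient descent started in $U$, with a step $\eta\in(0,\eta_0]$, converges to a point of value $f(\theta^\star)$.*

*Proof (Lemma 2).* Put $e=f-f(\theta^\star)$. On some ball $B(\theta^\star,2r)$, we have $e\ge0$, the gradient is $1/\eta_0$-Lipschitz, and $\|\nabla f\|\ge c\,e^a$ for some $c>0$ and $a\in(0,1)$.

If $\theta\in B(\theta^\star,r)$, the next iterate $\theta^+$ lies in $B(\theta^\star,2r)$, and
$$e(\theta)-e(\theta^+)\ge\tfrac12\|\nabla f(\theta)\|\,\|\theta^+-\theta\|.$$
By concavity of $t\mapsto t^{1-a}$,
$$\|\theta^+-\theta\|\le K\big(e(\theta)^{1-a}-e(\theta^+)^{1-a}\big),\qquad K=\frac{2}{c(1-a)} .$$
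Let $U=\{\theta\in B(\theta^\star,r):\|\theta-\theta^\star\|+Ke(\theta)^{1-a}<r\}$. A trajectory started in $U$ stays in $U$ and has finite length. It therefore converges, its gradient tends to $0$, and so does $e$. ∎

## 6 Comparison with ACDC

Araujo et al. [1] point out that the guarantees for circulant layers need not carry over to ACDC layers. By Lemma 1, universality does carry over. Theorem 2 does not.

**Theorem 5 (Stable traps).** *Let $n\ge4$ and $L\ge2$. There is a nonempty open set of real targets, each of which has a trap in the ACDC network of width $n$ and depth $L$. For $L\ge n+1$, these traps are spurious minima.*

By Lemma 2, each such target has an open set of initial points from which gradient descent with a small step converges to a positive loss.

The proof uses factors with two dominant entries. In this regime, a cross-ratio of the product bounds its determinant locally, through an inequality of arithmetic–geometric mean type. The network is trapped when the target lies just beyond this bound. The targets obtained are ill-conditioned and their loss is small, so we do not offer the theorem as an explanation of the experiments in [1].

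## 7 Conclusion

The table summarizes our results for $L\ge n+1$.

| Model | Targets with a spurious local minimum | Width |
|---|---|---|
| Complex DCNN | real codimension between $2$ and $6$ | $n\ge3$ |
| Real or complex DCNN | include the identity, with loss $n-4$ | $n\ge12$, divisible by $4$ |
| ACDC | include an open set | $n\ge4$ |

No depth makes these models as benign as dense linear networks. Complex weights do so for almost every target, as soon as the model is universal. Two questions remain open: the exact codimension in the complex case, and whether Theorem 5 holds for real DCNNs. Our proof does not extend to them, because conjugate frequencies contribute directions of negative curvature.

# Supplemental Material

## 1 Notations & Definitions

We write $J$ for the all-ones matrix and $\zeta=e^{2\pi\mathbf i/n}$. For a vector $x$ indexed by $\mathbb Z_n$, put $\hat x(\omega)=\frac1n\sum_ix_i\zeta^{-\omega i}$. In the orthonormal Fourier basis, circulant matrices are diagonal, and $\mathrm{diag}(d)$ has entries $\hat d(\omega-\omega')$. Hermitian products are linear in their first argument.

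We use standard facts on the dimension of complex varieties [14] and of semialgebraic sets [3]. In particular, a constructible set has the same Zariski and Euclidean closures.

## 2 Proofs of Section 3

*Proof (Lemma 1).* In each model, $I+tJ$ is an admissible factor $C_l$. For ACDC, this holds because the first row of $F$ is constant.

Fix $j$ and a vector $v$ with $v_j=0$ and no other zero entry. Let $D$ be diagonal with $d_j=t$ and $d_i=v_i$ for $i\ne j$. The entries of $D(I+tJ)D^{-1}$ are $\delta_{ik}+td_i/d_k$, so this matrix tends to $I+ve_j^T$ as $t\to0$. By continuity, every $I+ve_j^T$ with $v_j=0$ is a limit of matrices $DCD'$.

By Gauss–Jordan elimination, a matrix with nonzero leading principal minors is a product $E_1\cdots E_n$, where each $E_j$ is such a matrix times a diagonal one. After merging adjacent diagonal factors, it is a limit of products $D_{n+1}C_{n+1}\cdots C_2D_1$. These matrices are dense, and any remaining factors can be set to $I$. ∎

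## 3 Proofs of Section 4

*Proof (Theorem 1).* It suffices to construct a real $\theta^\star$ that is a local minimum among complex parameters.

Let $\Omega=\{0,n/4,n/2,3n/4\}$. This is a subgroup of $\mathbb Z_n$, and its frequencies span the $4$-periodic vectors. We work in the Fourier basis, with block $1$ indexed by $\Omega$ and block $2$ by its complement. A contraction and its adjoint have the same fixed vectors, so
$$A=\begin{pmatrix}I&0\\0&A'\end{pmatrix},\qquad\|A'\|\le1 .$$

**The point $\theta^\star$.** Write $\mu(\theta)=D_LC_L\,G\,C_1$, where $G$ is the product of the other factors. Let $w_i=-1$ for $0\le i\le3$ and $w_i=1$ otherwise, and put $g=\hat w$. Then $g_0=1-8/n\ne0$, and
$$g_\omega=-\tfrac2n\big(1+\zeta^{-\omega}+\zeta^{-2\omega}+\zeta^{-3\omega}\big)\qquad(\omega\ne0).$$
Hence $g$ vanishes exactly on $\Omega\setminus\{0\}$.

For a small real $\delta\ne0$, let $K=(\delta-1)/g_0^2$ and set
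$$C_1=\Pi,\qquad D_1=D_2=\mathrm{diag}(w),\qquad C_2=I+\tfrac KnJ,\qquad C_L=\Pi+(\delta^{-1}-1)\tfrac1nJ .$$
All other factors equal $I$. Then $G^\star=I+Kgg^*$, and its block indexed by $\Omega$ is $\mathrm{diag}(\delta,1,1,1)$. Thus $\mu(\theta^\star)=\Pi$ and $f_A(\theta^\star)=\|A'\|_F^2=\|A\|_F^2-4$.

In the two off-diagonal blocks of $G^\star$, the nonzero entries are exactly $G^\star_{\omega0}$ and $G^\star_{0\omega}$, for $\omega\notin\Omega$. They have nonzero limits as $\delta\to0$. We can therefore fix $\delta$ so that
$$\kappa_{\omega\omega'}=\frac{\delta\,G^\star_{\omega\omega'}}{G^\star_{\omega0}G^\star_{0\omega'}}\qquad\text{satisfies}\qquad|\kappa_{\omega\omega'}|\le\frac1{4\sqrt n}\qquad(\omega,\omega'\notin\Omega).$$

**Perturbation.** Let $\theta$ be near $\theta^\star$, with $D_L=\mathrm{diag}(d)$. For $\omega\notin\Omega$, let $\varepsilon_\omega$ and $\varepsilon'_\omega$ be the eigenvalues of $C_L$ and $C_1$, and put
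$$\xi_\omega=\hat d(\omega),\qquad u_\omega=\varepsilon_\omega G^\star_{\omega0},\qquad v_\omega=\delta^{-1}G^\star_{0\omega}\varepsilon'_\omega .$$
Let $\rho^2=\|\xi\|^2+\|u\|^2+\|v\|^2$. Below, $o(\rho^k)$ denotes a term bounded by $\rho^k$ times a quantity that tends to $0$ as $\theta\to\theta^\star$.

The blocks of $M=C_LGC_1$ are
$$M_{11}=I+o(1),\qquad M_{21}=ue_0^T+o(\rho),\qquad M_{12}=e_0v^T+o(\rho),\qquad M_{22}=S+o(\rho^2),$$
where $S_{\omega\omega'}=\kappa_{\omega\omega'}u_\omega v_{\omega'}$.

The diagonal blocks of $D_L$ are $I+o(1)$, and its off-diagonal blocks are $O(\rho)$. Its lower left block $X$ has $\xi$ as column $0$. Since $\Omega$ is a subgroup, the other three columns of $X$ are permutations of $\xi$. So the blocks of $P=D_LM$ satisfy
$$P_{21}=X+ue_0^T+o(\rho),\qquad P_{12}=e_0v^T+o(\rho),\qquad P_{22}=\xi v^T+S+o(\rho^2).$$

Put $y^2=\|X+ue_0^T\|_F^2=3\|\xi\|^2+\|\xi+u\|^2$. Since $\|A'\|\le1$ and $\|A'\|_F\le\sqrt n$,
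$$\big|\mathrm{tr}\big(A'^*(\xi v^T+S)\big)\big|\le\big(\|\xi\|+\tfrac14\|u\|\big)\|v\|\le\big(\tfrac54\|\xi\|+\tfrac14\|\xi+u\|\big)\|v\|\le\tfrac45\,y\,\|v\| .$$
The last step is the Cauchy–Schwarz inequality, with $\frac{25}{48}+\frac1{16}=\frac7{12}<\frac{16}{25}$. Dropping the nonnegative terms $\|P_{11}-I\|_F^2$ and $\|P_{22}\|_F^2$ gives
$$f_A(\theta)-f_A(\theta^\star)\ \ge\ y^2+\|v\|^2-\tfrac85y\|v\|-o(\rho^2)\ \ge\ \tfrac15\big(y^2+\|v\|^2\big)-o(\rho^2).$$
Finally, $y^2+\|v\|^2$ is a positive definite form in $(\xi,u,v)$. So the right-hand side is nonnegative near $\theta^\star$. ∎

*Proof (Theorem 2).* View $\mu$ as a polynomial map $\mathbb C^p\to\mathbb C^N$, with $N=n^2$. Its image is dense by [6]. Being a trap is a first-order condition over the reals, so $\mathcal B_L$ is semialgebraic.

**Stratification.** Let $V\subseteq\mathbb C^p$ be an irreducible variety. Let $\mathcal M$ be the closure of $\mu(V)$, and let $d=\dim\mathcal M$. There is a nonempty Zariski open set $Z\subseteq V$ such that, for all $\theta\in Z$ and $P=\mu(\theta)$:

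1. $V$ is smooth at $\theta$, $\mathcal M$ is smooth at $P$, and the differential of $\mu$ maps $T_\theta V$ onto $T_P\mathcal M$.
2. If $d<N$, then $\dim\mu^{-1}(P)\le p-d-1$.

Property 1 is generic smoothness. For Property 2, the density of the image gives $\dim\mu^{-1}(\mathcal M)\le p-1$. We then apply the fiber dimension theorem to each component of $\mu^{-1}(\mathcal M)$.

Start with $V=\mathbb C^p$ and repeat the construction on the components of $V\setminus Z$. This covers $\mathbb C^p$ by finitely many sets $Z$. It suffices to bound the dimension of the set of targets with a trap in one of them.

Let $\theta\in Z$ be a trap for $A$, and put $P=\mu(\theta)$ and $R=A-P\ne0$. By stationarity along $Z$ and Property 1, $R$ lies in the complex normal space $N_P=(T_P\mathcal M)^\perp$. In particular $d<N$.

**Claim.** *Fix $P\in\mu(Z)$. The vectors $R\in N_P$ for which $f_{P+R}$ has a local minimum in $\Phi=\mu^{-1}(P)$ lie in a finite union of complex hyperplanes of $N_P$.*

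The variety $Y=\mu^{-1}(P+N_P)$ is defined by $d$ equations, so each of its components has dimension at least $p-d$. By Property 2, $Y\setminus\Phi$ is dense in $Y$. Define
$$\Gamma=\overline{\{(\theta,[\mu(\theta)-P]):\theta\in Y\setminus\Phi\}}\ \subseteq\ \mathbb C^p\times\mathbb P(N_P),$$
and let $E$ be the part of $\Gamma$ that lies over $\Phi$. It is a nowhere dense subvariety of $\Gamma$. Since projective space is compact, $E$ projects onto $\Phi$.

Suppose that $(\theta,[\nu])\in E$ and that $\theta$ is a local minimum of $f_{P+R}$. Take an algebraic curve in $\Gamma$ through this point that is not contained in $E$, and parametrize one of its branches. We obtain a holomorphic arc $\theta(t)$ with $\theta(0)=\theta$ and, after rescaling $\nu$,
$$\mu(\theta(t))=P+t^k\nu+O(t^{k+1})$$
for some $k\ge1$. Therefore
$$f_{P+R}(\theta(t))=\|R\|^2-2\,\mathrm{Re}\big(t^k\langle\nu,R\rangle\big)+O(|t|^{k+1}).$$
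The argument of $t$ is arbitrary, so $\langle\nu,R\rangle=0$.

If one point of $\Phi$ is a local minimum, so are all nearby points of $\Phi$, because they have the same loss. Hence $\langle\nu,R\rangle=0$ holds on a nonempty Euclidean open subset of some irreducible component of $E$. It then holds on that whole component. Now $E$ has finitely many components and does not depend on $R$. Choosing one direction $[\nu]$ from each component proves the claim.

**Counting dimensions.** The pairs $(P,R)$ that come from traps in $Z$ form a semialgebraic set. The point $P$ ranges over at most $2d$ real dimensions. For fixed $P$, the claim confines $R$ to at most $2(N-d-1)$ real dimensions. So the targets $P+R$ form a set of dimension at most $2N-2$. ∎

*Proof (Proposition 3).* Write $\mu(\theta)=\mathrm{diag}(d)\,C_LG$, where $G$ is the product of the other $L-1\ge n$ layers. By [6], the values of $G$ include a nonempty Zariski open set $\mathcal G$ of invertible matrices.

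Let $y_0,\dots,y_{n-1}$ be the rows of $C_LG$, so that $P_i=d_iy_i$ are the rows of $\mu(\theta)$. The rows $\varphi_k=(\zeta^{ki})_i$ are left eigenvectors of $C_L$. Call their eigenvalues $\varepsilon_k$, and put $g_k=\varphi_kG$. The identities $\varphi_kC_LG=\varepsilon_kg_k$ for $k=0,1$ give
$$\sum_{i\ge0}y_i=\varepsilon_0g_0,\qquad\sum_{i\ge1}\frac{1-\zeta^i}{d_i}P_i-\varepsilon_0g_0+\varepsilon_1g_1=0,\tag{1}$$
provided $d_i\ne0$ for $i\ge1$.

**The traps.** Choose $\theta^\star$ with $G^\star\in\mathcal G$, with $d^\star_0=0$ and the other $d^\star_i$ nonzero, and with $\varepsilon^\star_0=\varepsilon^\star_1=0$ and the other eigenvalues equal to $1$. Since $n\ge3$, we have $y^\star_0\ne0$. Let $A$ have rows $P^\star_i$ for $i\ge1$, and let its row $0$ be a nonzero vector $r\perp y_0^\star$. With $\Delta^2=\sum_{i\ge1}\|P_i-P_i^\star\|^2$,
$$f_A(\theta)-f_A(\theta^\star)=\Delta^2+|d_0|^2\|y_0\|^2-2\,\mathrm{Re}\big(d_0\langle y_0,r\rangle\big).\tag{2}$$

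The $n+1$ vectors $P^\star_1,\dots,P^\star_{n-1},g_0,g_1$ span $\mathbb C^n$ at $\theta^\star$. So for $\theta$ near $\theta^\star$, their $n$-th singular value is bounded below. Up to scale, their only linear relation is
$$x^\star=\Big(\big((1-\zeta^i)/d_i^\star\big)_{i\ge1},\,0,\,0\Big).$$
By (1), the vector $x=\big(((1-\zeta^i)/d_i)_{i\ge1},-\varepsilon_0,\varepsilon_1\big)$ is a relation up to an error $O(\Delta)$. Hence $x=tx^\star+O(\Delta)$ for a bounded scalar $t$.

It follows that $\varepsilon_0=O(\Delta)$ and that $y_i=P_i/d_i=ty_i^\star+O(\Delta)$ for $i\ge1$. The first identity in (1) then gives $y_0=ty_0^\star+O(\Delta)$. Thus $|\langle y_0,r\rangle|\le K\|r\|\Delta$, with $K$ independent of $r$. For $\|r\|$ small enough, (2) is nonnegative near $\theta^\star$, and $\theta^\star$ is a trap.

**Counting dimensions.** The $(n-1)\times n$ matrices of rank at most $n-2$ form an irreducible variety of complex dimension $n(n-1)-2$. We check that the matrices $(P_i^\star)_{i\ge1}$ are dense in it.

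A generic member $(P_i)_{i\ge1}$ has a left null vector $(x_i)$ with no zero entry. Set $d_i^\star=(1-\zeta^i)/x_i$, $y_i=P_i/d_i^\star$ and $y_0=-\sum_{i\ge1}y_i$. The matrix $Y$ with these rows satisfies $\varphi_0Y=\varphi_1Y=0$. So $Y=C_L^\star Y$, which is a limit of matrices $C_L^\star G$ with $G\in\mathcal G$.

The matrices $(P_i^\star)_{i\ge1}$ thus form a dense constructible subset of the variety. For each of them, $r$ ranges over a punctured ball of complex dimension $n-1$. Therefore $\mathcal B_L$ has real dimension at least $2(n^2-3)$. ∎

## 4 Proofs of Section 6

*Proof (Theorem 5).* Indices now run from $1$ to $n$, and
$$F_{ki}=c_k\cos\frac{\pi(k-1)(2i-1)}{2n},\qquad c_k>0 .$$
Besides orthogonality, we use two properties of $F$.

- **(a)** Its leading $2\times2$ block has positive entries. This holds because $n\ge4$.
- **(b)** The vectors $(F_{1i},F_{2i})$ are pairwise linearly independent, and so are the vectors $(F_{k1},F_{k2})$. Indeed, their first entries are nonzero. Their slopes are $\sqrt2\cos\frac{\pi(2i-1)}{2n}$ and $4\cos^2\frac{\pi(k-1)}{2n}-3$, which are strictly decreasing.

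With $m=2L$, write
$$Q=\mu(\theta)F^T=X_1HX_m,\qquad H=W_1X_2W_2\cdots X_{m-1}W_{m-1}.$$
Here the $X_j$ are the diagonal parameters, and the $W_j$ alternate between $F^T$ and $F$. The loss is $\|Q-AF^T\|_F^2$. For $2\le j\le m-1$, we take
$$X_j=\mathrm{diag}\big(e^{s_j},e^{-s_j},\tau z_{j3},\dots,\tau z_{jn}\big),$$
where $\tau>0$ will be a small fixed number.

**Step 1: the leading block.** Define
$$\Psi_0(Q)=\log\left|\frac{Q_{11}Q_{22}}{Q_{11}Q_{22}-Q_{12}Q_{21}}\right| .$$
This function is invariant under invertible row and column scalings.

At $\tau=0$, the leading block of $H$ is $T=V_1S_2V_2\cdots S_{m-1}V_{m-1}$, where $V_j$ is the leading block of $W_j$ and $S_j=\mathrm{diag}(e^{s_j},e^{-s_j})$. Its determinant is a nonzero constant. By (a), each entry of $T$ has the form $\sum_\sigma p_\sigma e^{\sigma\cdot s}$, where $\sigma$ runs over $\{\pm1\}^{m-2}$ and all $p_\sigma>0$. Therefore
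$$\phi(s)=\Psi_0(H|_{\tau=0})=\log T_{11}+\log T_{22}+\text{const}$$
is strictly convex and coercive. Let $s^\star$ be its unique minimizer.

**Step 2: every small entry has a nonzero linear cost.** Uniformly on compact sets,
$$\Psi_0(H)=\phi(s)+\tau\sum_{j}\sum_{i\ge3}\alpha_{ji}(s)z_{ji}+O(\tau^2).$$
We show that $\alpha_{ji}(s^\star)\ne0$.

Fix $j$, and let $w_i\in\mathbb R^2$ consist of the first two entries of column $i$ of $W_{j-1}$. Recall that $W_j=W_{j-1}^T$. If only $X_j$ has nonzero small entries, the leading block of $H$ is
$$U\Sigma U',\qquad\Sigma=\sum_i(X_j)_{ii}\,w_iw_i^T,$$
where $U$ and $U'$ are invertible $2\times2$ matrices that do not depend on $X_j$.

The differential of $\Psi_0$ at $T$ is $E\mapsto\mathrm{tr}(\Gamma E)$, with $\Gamma=\mathrm{diag}(T_{11}^{-1},T_{22}^{-1})-T^{-1}$. Thus
$$\alpha_{ji}=q(w_i),\qquad q(w)=w^TKw,\qquad K=U'\Gamma U .$$
At $\tau=0$, the matrix $K\Sigma$ is similar to
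$$\Gamma T=\begin{pmatrix}0&T_{12}/T_{11}\\T_{21}/T_{22}&0\end{pmatrix}.$$
The trace gives $e^{s_j}q(w_1)+e^{-s_j}q(w_2)=0$. Stationarity of $\phi$ at $s^\star$ gives $e^{s_j}q(w_1)-e^{-s_j}q(w_2)=0$. So $q(w_1)=q(w_2)=0$ at $s^\star$.

Moreover, $\det(\Gamma T)<0$ and $\Sigma$ is positive definite, so $\det K<0$. Hence $K$ is not skew-symmetric, and $q$ is not identically zero. A nonzero binary quadratic form vanishes on at most two lines. By (b), $q(w_i)\ne0$ for all $i\ge3$.

**Step 3: a determinant barrier.** Consider $H$ at $s=s^\star$ and $\tau=0$. By (b), each row $i\ge3$ has a nonzero entry in column $1$ or $2$, and each column $i\ge3$ has a nonzero entry in row $1$ or $2$. Choose one such position in each of these rows and columns, and add $(1,1)$, $(1,2)$ and $(2,1)$. The resulting set $\mathcal T$ of $2n-1$ positions is a spanning tree of the bipartite graph on rows and columns.

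If $Q$ has nonzero entries on $\mathcal T$, there are unique diagonal matrices $D,D'$, with $D'_{11}=1$, such that $DQD'$ has ones on $\mathcal T$. Put
$$\Psi(Q)=\Psi_0(Q)-\tau\log|\det(DQD')|=\Psi_0(Q)-\tau\log|\det Q|-\tau h(Q).$$
Here $h$ is a smooth function of the entries on $\mathcal T$. The function $\Psi$ is invariant under invertible row and column scalings.

We have $|\det H|=\prod_{j,i}|\tau z_{ji}|$. So for $s$ near $s^\star$ and $z$ in a compact set with nonzero coordinates,
$$\Psi(H)=\phi(s)+\tau\,\mathcal V(s,z)+c_\tau+O(\tau^2),$$
where $c_\tau$ depends only on $\tau$, and
$$\mathcal V(s,z)=\sum_{j,i}\big(\alpha_{ji}(s)z_{ji}-\log|z_{ji}|\big)-h(H|_{\tau=0}).$$

By Step 2, we can define $z^\star_{ji}=1/\alpha_{ji}(s^\star)$. This point is the unique minimizer of $\mathcal V(s^\star,\cdot)$ in its orthant. Take a closed box $\mathcal Z$ centered at $z^\star$ inside this open orthant. Then choose $\gamma>0$ and a small closed ball $\mathcal S$ centered at $s^\star$ such that
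$$\mathcal V\ge\mathcal V(s^\star,z^\star)+\gamma\qquad\text{on }\mathcal S\times\partial\mathcal Z .$$

On $\mathcal S\times\partial\mathcal Z$, the function $\Psi(H)$ exceeds its value at $(s^\star,z^\star)$ by at least $\tau\gamma-O(\tau^2)$. On $\partial\mathcal S\times\mathcal Z$, it exceeds that value by at least a positive constant minus $O(\tau)$. Fix $\tau$ so small that both margins are positive and that $\Psi$ is defined and smooth at all these matrices $H$. Then the minimum of $\Psi(H)$ over $\mathcal S\times\mathcal Z$ is attained only in the interior. Let $Q_0$ be the matrix $H$ at a minimizer.

We note that $\nabla\Psi(Q_0)\ne0$. Neither $\Psi_0$ nor $h$ depends on the entries $Q_{ik}$ with $i,k\ge3$, so the derivatives of $\Psi$ in these entries are $-\tau(Q_0^{-1})_{ki}$. They form an invertible matrix by Jacobi's complementary minor formula, because the leading $2\times2$ block of $Q_0$ is invertible.

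**Step 4: an open set of targets.** Normalize $(X_m)_{11}=1$. Given $(s,z)$, any nonzero values of the entries of $Q=X_1HX_m$ on $\mathcal T$ determine $X_1$ and $X_m$ uniquely and continuously. We use these values as coordinates. Restrict them to a closed box $\mathcal E$ centered at their values in $Q_0$, in which no coordinate vanishes.

This gives a compact parameter set $\Theta\cong\mathcal S\times\mathcal Z\times\mathcal E$ with three properties:

- $Q_0\in Q(\Theta)$;
- $\Psi\ge\Psi(Q_0)$ on $Q(\Theta)$;
- $Q_0\notin Q(\partial\Theta)$.

The last property follows from Step 3 on the boundary of $\mathcal S\times\mathcal Z$, and from the choice of coordinates on the boundary of $\mathcal E$.

For small $t>0$, let $B_0=Q_0-t\nabla\Psi(Q_0)$. If $Q_0+E$ lies in the closed Frobenius ball centered at $B_0$ and passing through $Q_0$, then
$$\langle\nabla\Psi(Q_0),E\rangle\le-\|E\|_F^2/(2t).$$
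By Taylor's formula, $\Psi<\Psi(Q_0)$ on this ball, except at $Q_0$. So the ball meets $Q(\Theta)$ only at $Q_0$. By compactness,
$$0<\mathrm{dist}\big(B,Q(\Theta)\big)<\mathrm{dist}\big(B,Q(\partial\Theta)\big)$$
holds for $B=B_0$, and hence for all $B$ in a neighborhood of $B_0$.

For each target $A=BF$ with $B$ in this neighborhood, the minimum of $f_A$ over $\Theta$ is positive and is attained at an interior point of $\Theta$. Every unnormalized parameter near that point is brought into $\Theta$ by rescaling $X_2,\dots,X_m$ and compensating in $X_1$. This does not change the loss. The point is therefore a local minimum in the full parameter space, hence a trap. For $L\ge n+1$, it is spurious by Lemma 1. ∎
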